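\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\Yq}{Y^{(q)}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{Exact Capacity at Low Dark Current and a Dense--Sparse Dichotomy for the High-Efficiency Photon-Counting Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the channel that detects each transmitted photon with probability $\eta<1$ and adds a Poisson dark current $\lambda$, under an average-power constraint $\mu$. Restricting the sender to laser light gives the discrete-time Poisson channel. For every $\eta>2/3$ we determine the capacity exactly, provided that $\lambda\le c_\eta\min(1,\mu)$ for a constant $c_\eta>0$. We also prove a dichotomy, valid at every power if $\eta\ge2/3$ or $\lambda=0$: the optimal input either uses at least one of every two consecutive large photon numbers, or uses only $\Theta(\log N)$ photon numbers up to $N$. For $\lambda=0$ we locate the transition exactly.\end{abstract}

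\section{Introduction}

The \emph{photon-counting channel} with efficiency $\eta\in(0,1)$ and dark current $\lambda\ge0$ takes as input a number $n\in\{0,1,2,\dots\}$ of photons. Each photon is detected independently with probability $\eta$, and the detector adds an independent count $D\sim\Poi_\lambda$. With $\eps=1-\eta$, the law $W(\cdot|n)$ of the output $Y_n$ is given by
\begin{equation}\label{eq:pgf}
\sum_{y\ge0}W(y|n)z^y=e^{\lambda(z-1)}(\eps+\eta z)^n.
\end{equation}
We limit the mean number of detected signal photons to $\mu>0$, so the capacity in nats is
\[
C_\eta(\lambda,\mu)=\sup_{X:\ \eta\E[X]\le\mu}I(X;Y_X).
\]

A laser emits a Poisson number of photons, which turns this channel into the Discrete-Time Poisson (DTP) channel. The DTP capacity $C(\lambda,\mu)$ is therefore at most $C_\eta(\lambda,\mu)$, which allows every photon-number distribution. We know of no published exact value of either capacity.

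\paragraph{Our contributions.}
Cheraghchi and Ribeiro~\cite{CR20} bound $C(\lambda,\mu)$ by adapting a candidate output distribution to the dark current, so that its slack in the dual constraints, the \emph{KL-gap}, is small. This raises two questions. Can such a bound be exact when there is dark current? And when it is not, does the true optimum resemble the candidate?

We answer both for the photon-counting channel with $\eta>2/3$. We construct candidates with zero KL-gap for every $\lambda$. If $\lambda\le c_\eta\min(1,\mu)$, then the best candidate is the output of an actual input, which determines the capacity.

For arbitrary $\lambda$ and $\mu$ there are only two possibilities. Either the optimal output has the same tail as a candidate and the optimal input is dense, or the optimal input collapses to a logarithmically sparse set. The collapse happens at low power whenever $\lambda>0$. When $\lambda=0$ we treat every $\eta$ and find exactly where the collapse occurs.

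\subsection{Previous work}

\paragraph{Capacity bounds.}
For the DTP channel, Martinez~\cite{Mar07} derived an upper bound from a negative binomial candidate. Cheraghchi and Ribeiro improved it with the digamma distribution~\cite{CR19a}, and then accounted for dark current by changing the mass of that distribution at zero~\cite{CR20}.

For $\lambda=0$, our channel is the mean-limited binomial channel of Cheraghchi~\cite{Che19}, who bounded its capacity from above. The use of the integral formula for $\ln n!$ in Section~\ref{sec:nodark}, and the idea of truncating that integral, come from his work. \L{}ukanowski and Jarzyna~\cite{LJ21} computed $C_\eta(0,\mu)$ numerically and observed multimodal optimal inputs at high loss.

Computing a capacity by inverting the channel matrix goes back to Muroga~\cite{Mur53}. The obstacle is that the resulting input may have negative entries. Zero-gap candidates for sticky channels were built in~\cite{CR19b}, which identifies realizability as the remaining step. Exact capacities of certain sticky channels were recently found in~\cite{Kov26,BPCR26}.

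\paragraph{Capacity-achieving distributions.}
The optimal DTP input has finite support under a peak constraint~\cite{Sha90}. Under an average-power constraint alone, its support is unbounded~\cite{CHC14} and countable~\cite{CR19a}. Dytso, Barletta, and Shamai~\cite{DBS21} bounded the support size under a peak constraint by counting sign changes, and a sharp counting law for that setting appears in~\cite{Peak26}. We use a localized version of the sign-change method, since our sequences change sign infinitely often.

\subsection{Notation}
We write $H_n=H(Y_n)$, so that $H_n=O(\ln(n+2))$. For sequences $g$ and $P$, we put $Wg(n)=\E[g(Y_n)]$ and $PW(y)=\sum_nP(n)W(y|n)$. We write $t_+=\max(t,0)$, and $f\asymp g$ if $f/g$ lies between two positive constants. Constants may depend on the channel parameters unless we say otherwise.

\subsection{Organization}
Section~\ref{sec:main} states the results. The capacity formula is proved in Sections~\ref{sec:nodark}--\ref{sec:exact}, and the dichotomy in Sections~\ref{sec:dense}--\ref{sec:end}. Section~\ref{sec:comp} compares them with the digamma bounds.

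\section{The main results}\label{sec:main}

Define the absolutely convergent series
\begin{equation}\label{eq:theta}
\theta(y)=e^\lambda\sum_{j\ge0}\frac{(-\lambda)^j}{j!\,\eta^{y+j}}\sum_{n=0}^{y+j}\binom{y+j}{n}(-\eps)^{y+j-n}H_n .
\end{equation}
For $\eta>1/2$ we will show that $\theta(y)=\frac12\ln(y+1)+O(1)$. We can then define distributions $\Yq(y)\propto q^ye^{-\theta(y)}$ for $q\in(0,1)$, whose mean increases from $0$ to $\infty$ with $q$. Set
\[
U_\eta(\lambda,\mu)=\min_{0<q<1}\Big[\ln\sum_{y\ge0}q^ye^{-\theta(y)}-(\mu+\lambda)\ln q\Big].
\]
The minimum is attained when $\E[\Yq]=\mu+\lambda$.

\begin{thm}\label{thm:exact}
If $\eta>1/2$, then $C_\eta(\lambda,\mu)\le U_\eta(\lambda,\mu)$ for all $\lambda$ and $\mu$. For every $\eta>2/3$ there is $c_\eta>0$ such that
\[
C_\eta(\lambda,\mu)=U_\eta(\lambda,\mu)\qquad\text{whenever }\lambda\le c_\eta\min(1,\mu),
\]
and the optimal input then uses every photon number.
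\end{thm}

\begin{thm}\label{thm:dich}
Suppose that $\eta\ge2/3$ or $\lambda=0$. For every $\mu>0$, the optimal input $P$ and its output $Q$ satisfy exactly one of the following.
\begin{itemize}
\item \emph{Dense:} $P(n)+P(n+1)>0$ for all large $n$. In this case $\eta>1/2$, and for some $q$ the ratio $Q(y)/\Yq(y)$ converges exponentially fast to a positive limit.
\item \emph{Sparse:} the number of $n\le N$ with $P(n)>0$ is $\Theta(\log N)$.
\end{itemize}
\end{thm}

To locate the two phases, put
\[
q_c=\frac{\eta(2\eta-1)}{2(1-\eta)^2}.
\]
For $1/2<\eta<2/3$, let $\mu_c$ be the mean of $Y^{(q_c)}$ at $\lambda=0$. Set $\mu_c=0$ for $\eta\le1/2$ and $\mu_c=\infty$ for $\eta\ge2/3$.

\begin{thm}\label{thm:phases}
\emph{(i)} Let $\lambda=0$. If $\mu\le\mu_c$, then $C_\eta=U_\eta$ and the optimal input uses every photon number. If $\mu>\mu_c$, then the optimal input is sparse.

\emph{(ii)} For every $\eta>1/2$ and $\lambda>0$, the optimal input is sparse for all sufficiently small $\mu$.
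\end{thm}

\begin{remark}
We do not compute $c_\eta$, and we do not determine the DTP capacity itself. For $\eta<2/3$ and $\lambda>0$, the dichotomy remains open in general.
\end{remark}

We begin with the usual optimality conditions (compare~\cite{Che19,CR19a}) and two crude consequences.

\begin{lem}\label{lem:kkt}
There is a unique optimal input $P$, and it has mean $\mu/\eta$. With $Q=PW$, there are $q\in(0,1)$ and $b_0\in\mathbb R$ such that $P$ is the only maximizer of $I(X;Y_X)+\eta\E[X]\ln q$ and the KL-gap
\begin{equation}\label{eq:gap}
\Delta(n)=b_0-(\eta n+\lambda)\ln q-\KL(Y_n\|Q)
\end{equation}
satisfies $\Delta\ge0$ and $P\Delta=0$. Moreover, $|\ln Q(y)|=O(1+y^2)$, and there is $C$ such that the support of $P$ meets $(a,Ca]$ for all large $a$.
\end{lem}
\begin{proof}
The admissible inputs form a compact subset of $\ell^1$. Mutual information is continuous on this set, and it is strictly concave because $P\mapsto PW$ is injective. The capacity is concave and unbounded in $\mu$. Hence the constraint is tight and there is a positive supergradient $-\ln q$. Perturbing $P$ towards a point mass gives $\Delta\ge0$, where $b_0$ is chosen so that $\sum_nP(n)\Delta(n)=0$.

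In particular, $\E[-\ln Q(Y_n)]=O(n+1)$. Taking $n=\lceil y/\eta\rceil$ gives the bound on $\ln Q(y)$. Now suppose that the support misses $(a,b]$, where $b\ge8a/\eta$. For $2a\le y\le4a$, Poisson and binomial tail bounds give $Q(y)\le e^{-ca\ln a}+e^{-cb}$. Taking $n=\lceil3a/\eta\rceil$ shows that $b=O(a)$.
\end{proof}

To each $q\in(0,1)$ we attach three numbers in $(0,1)$:
\[
\xi=\eta+q\eps,\qquad T=q/\xi,\qquad \tau=q\eps/\xi .
\]
We always have $\tau<\eps$. The inequality $q\le q_c$ is equivalent to $\tau\le\eta-\eps$, and likewise with strict inequalities.

\subsection{The zero-gap distribution without dark current}\label{sec:nodark}

Let $L(u)=-1/\ln(1-u)$ for $0<u<1$ and $L(u)=0$ for $u\ge1$. Define
\[
\nu(u)=\frac{L(u)-L(u/\eta)-L(u/\eps)}{u},\qquad 0<u<1 .
\]
Since $uL(u)=\int_0^1(1-u)^vdv$ is strictly decreasing, we have $\nu>0$. Also $\nu(u)=\frac1{2u}+O(1)$ and $\int_0^1u\nu(u)du=-\eta\ln\eta-\eps\ln\eps$. Applying the formula $\ln n!=\int_0^1((1-u)^n-1+nu)L(u)\,du/u$ to the three factorials in a binomial coefficient gives
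\begin{equation}\label{eq:binent}
H(\Bin_{n,\eta})=\int_0^1(1-(1-u)^n)\,\nu(u)\,du .
\end{equation}
For $\lambda=0$ it follows that $\theta=\theta_++\theta_-$ and $W\theta=H$, where
\[
\theta_+(y)=\int_0^\eta(1-(1-u/\eta)^y)\nu(u)du,\qquad \theta_-(y)=\int_\eta^1(1-(1-u/\eta)^y)\nu(u)du .
\]
For real $y\ge0$ we have $\theta_+(y)=\frac12\ln(y+1)+O(1)$. If $\eta>1/2$, then $\theta_-$ is bounded.

Take a Poisson point process on $(0,1)$ with intensity $\nu$. Let $S_+$ and $S_-$ be the products of $1-u/\eta$ over its points in $(0,\eta)$ and in $(\eta,1)$, respectively. These variables are independent, and $\E[S_\pm^y]=e^{-\theta_\pm(y)}$. Thus $\Yq$ is a mixture of geometric sequences, some of which have negative ratio.

By~\eqref{eq:pgf}, the channel with $\lambda=0$ maps
\[
F_n(\rho)=\frac{\eta\rho^n}{(\eta+\rho\eps)^{n+1}}
\]
to the sequence $\rho^y$ whenever $F(\rho)$ is summable. For $0<\rho\le q$ we have
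\begin{equation}\label{eq:Fratio}
\frac{F_n(\rho s)}{F_n(\rho)}=\frac{s^n}{(1-\tau'(1-s))^{n+1}},\qquad \tau'=\frac{\rho\eps}{\eta+\rho\eps}\le\tau .
\end{equation}
Put $P_+(n)=\E[F_n(qS_+)]$, which is positive and log-convex. We have $F_n(q)=(1-\tau)T^n$, and $s\le s/(1-\tau+\tau s)\le s^{1-\tau}$ on $[0,1]$. Therefore
\begin{equation}\label{eq:Pplus}
P_+(n)\asymp\frac{T^n}{\sqrt{n+1}},\qquad \eta q\,\E[S_+]\le\frac{P_+(n+1)}{P_+(n)}\nearrow T .
\end{equation}

\begin{lem}\label{lem:pos}
If $\eta>1/2$ and $q\le q_c$, then $\E[F_n(qS_+S_-)]$ is summable in $n$ and is at least $P_+(n)/20$.
\end{lem}
\begin{proof}
Let $0<\rho\le q$, $u\in(\eta,1)$, and $s=1-u/\eta$. Then $1-\tau'(1-s)\ge\eps/\eta\ge|s|$, so~\eqref{eq:Fratio} gives summability. Moreover $\nu(u)\le1/(\eta\ln2)$. Hence, for $n\ge1$,
\[
\int_\eta^1\frac{|F_n(\rho s)|}{F_n(\rho)}\nu(u)du\le\int_\eta^1\frac{\eta(u-\eta)}{\eps^2}\cdot\frac{du}{\eta\ln2}=\frac1{2\ln2}<\frac34 .
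\]
Expand the expectation according to the number $j$ of points in $(\eta,1)$. The terms with even $j$ are positive, and for $n=0$ all terms are positive. For $n\ge1$, each term with odd $j$ has modulus at most $3/4$ of the preceding term. The term $j=0$ equals $e^{-\Lambda}P_+(n)$, where $\Lambda=\int_\eta^1\nu\le1/\ln2$. Finally, $e^{-\Lambda}/4>1/20$.
\end{proof}

\subsection{The zero-gap distribution with dark current}

When $\lambda>0$ we have no formula like~\eqref{eq:binent}. Continuity in $\lambda$ is not enough, because~\eqref{eq:theta} can amplify a small change in $H_n$ exponentially. We instead continue $H_n$ to complex $n$, and use this to write the change in $\theta$ as a mixture of geometric sequences with controlled complex ratios.

For $B\ge1$, let $\Omega_B=\{s\in\mathbb C:|1-s|\le B(1-|s|)\}$. This set is closed under multiplication, since $|1-st|\le|1-s|+|s||1-t|$. It meets the unit circle only at $1$, and $\Omega_1=[0,1]$. Let $\|f\|_B$ be the least total variation of a complex measure $\kappa$ on $\Omega_B$ with $f(y)=\int s^yd\kappa(s)$. The sequences of finite norm form a Banach algebra.

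\begin{lem}\label{lem:dark}
Let $\eta>1/2$ and $B>1/(\eta-\eps)$. For every $\lambda\ge0$ we have $W\theta=H$ and $\theta=\theta_++\theta_-+\phi$ with $\|\phi\|_B<\infty$. Moreover, $\|\phi\|_B\to0$ as $\lambda\to0$.
\end{lem}
\begin{proof}
Let $\lambda>0$. All constants in this proof are uniform for bounded $\lambda$.

\emph{Step 1: ratios of consecutive probabilities.} Put $x=\lambda\eps/\eta$, let $(a)_j$ be the rising factorial, and for $k\in\mathbb Z$ define
\[
G_k(a)=\sum_{j\ge\max(0,-k)}\frac{(a)_j\,x^j}{(k+j)!\,j!},\qquad R_k(a)=\frac{G_{k-1}(a)}{G_k(a)} .
\]
Expanding~\eqref{eq:pgf} in powers of $\eps+\eta z$ gives $W(y|n)=e^{-\lambda/\eta}\frac{n!}{y!}\eps^{n-y}\eta^yG_{n-y}(n+1)$. Hence
\begin{equation}\label{eq:ratio}
\frac{W(y+1|n)}{W(y|n)}=\frac{\eta\,R_{n-y}(n+1)}{\eps(y+1)} .
\end{equation}
For $k\ge0$ put $w_k(a)=xG_k'/G_k$, where the derivative is in $x$. Comparing coefficients gives
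\begin{equation}\label{eq:cf}
R_k(a)=k+w_k(a),\qquad R_{-k}(a)=w_k(a+k),\qquad w_k(a)=\frac{ax}{k+1-x+w_{k+1}(a+1)} .
\end{equation}
The function $G=G_k$ satisfies Kummer's equation $(x^{k+1}e^{-x}G')'=ax^ke^{-x}G$. For $\re a>0$, this gives
\[
\re\big(x^{k+1}e^{-x}G'\overline G\big)=\int_0^x\big(t|G'|^2+(\re a)|G|^2\big)t^ke^{-t}dt>0 .
\]
So $|G|$ increases with $x$ and never vanishes. Integrating Kummer's equation once, we obtain
\begin{equation}\label{eq:w}
\re w_k(a)>0,\qquad |w_k(a)|\le\frac{|a|xe^x}{k+1}.
\end{equation}
The last identity in~\eqref{eq:cf} turns this upper bound into a lower bound on $|w_k|$. With $\mathcal L=1+|\ln\lambda|$, the principal logarithm of $R_k$ is therefore analytic in $a$ and satisfies
\begin{equation}\label{eq:crude}
|\ln R_k(a)|\le C\mathcal L\ln(2+|k|+|a|)\qquad(k\in\mathbb Z,\ \re a\ge1/2).
\end{equation}

\emph{Step 2: a bound in sectors.} Since $\partial_\lambda W(y|n)=W(y-1|n)-W(y|n)$, equation~\eqref{eq:ratio} gives
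\begin{equation}\label{eq:dH}
\partial_\lambda H_n=\ln\frac\eps\eta+\int_0^1\frac{1-e^{\lambda(s-1)}(\eps+\eta s)^n}{\ln(1/s)}ds-\sum_{j\ge0}\Poi_\lambda(j)\sum_{l\ge0}b_n(l)\ln R_{l-j}(n+1).
\end{equation}
Here the integral is $\E[\ln(Y_n+1)]$, and $b_n(l)=\binom nl\eps^l\eta^{n-l}$. Because $\eps<\eta$, we have $\sum_l(1+l)|b_n(l)|\le e^{C(1+|n|)}$ for complex $n$. So~\eqref{eq:dH} extends analytically to $\re n\ge-1/2$.

We claim that this extension is $O(\mathcal L\ln(2+|n|))$ in each sector $\Sigma_\alpha=\{|\arg(n+\frac12)|\le\alpha\}$ with $\alpha<\pi/2$. This is clear for the integral, and for bounded $n$. For large $|n|$, put $m=\lceil\gamma|n|\rceil$, where $\gamma>0$ is small in terms of $\alpha$ and $\eta$. The terms with $j>m$ are negligible by the Poisson tail bound. For $l<2m$ we have $|b_n(l)|\le\binom{|n|+2m}{2m}\eta^{\re n}$, which is exponentially small even after multiplication by $4^m$. By~\eqref{eq:crude}, these terms are negligible too.

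To treat the terms with $j\le m$ and $l\ge2m$, put $\Phi(s)=\sum_{l\ge2m}b_n(l)s^{l-2m}$. On $[\frac12,1]$, the function $\Phi$ and its derivative differ by exponentially small amounts from $s^{-2m}(\eta+\eps s)^n$ and its derivative. On $[0,\frac12]$, Taylor's remainder formula gives $|\Phi|\le|\binom n{2m}|(1-\eps/2)^{\re n-2m}$. Therefore
\begin{equation}\label{eq:Phi}
|\Phi(s)|\le2,\qquad|\Phi(1)-\Phi(s)|\le C|n|(1-s)\qquad(0\le s\le1).
\end{equation}
Write $k=l-j$ and $\ln R_k=\ln k+\ln(1+w_k/k)$. With $k_1=2m-j\ge m$, we have
\[
\ln k=\ln k_1+\int_0^1(1-s^{l-2m})\frac{s^{k_1-1}}{\ln(1/s)}ds .
\]
By~\eqref{eq:Phi}, the term $\ln k$ contributes $O(\ln|n|)$.

For the other term, use the norm $\|\cdot\|_1$ on sequences indexed by $k-m\ge0$. Let $a=n+1$, $v_i(k)=w_{k+i}(a+i)$, and $e_i(k)=1/(k+i+1-x)$. Then~\eqref{eq:cf} reads
\[
v_i=\frac{(a+i)x\,e_i}{1+e_iv_{i+1}},\qquad \|e_i\|_1=\frac1{m+i+1-x},\qquad\|(a+i)x\,e_i\|_1\le C .
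\]
For large $|n|$, this recursion is a contraction on families $(v_i)_{i\ge0}$ in a ball of large fixed radius, both in $\|\cdot\|_1$ and in the supremum norm. The true family lies in the latter ball by~\eqref{eq:w}, so it equals the fixed point in the former. Thus $\|v_0\|_1=O(1)$, and $\ln(1+w_k/k)$ is a mixture of the sequences $s^{k-m}$, $s\in[0,1]$, with total variation $O(1)$. By~\eqref{eq:Phi} it contributes $O(1)$, which proves the claim.

\emph{Step 3: decay.} Integrating in $\lambda$, we find that $J(n)=H_n-H(\Bin_{n,\eta})$ extends analytically, with
\begin{equation}\label{eq:Jcrude}
|J(n)|\le C\sqrt\lambda\,\ln(2+|n|)\qquad(n\in\Sigma_\alpha).
\end{equation}
At positive integers, $0\le J(n)\le C/n$. This follows from the standard bound $H(Y)\le\frac12\ln(2\pi e(\operatorname{Var}Y+\frac1{12}))$ for integer-valued $Y$, together with $H(\Bin_{n,\eta})=\frac12\ln(2\pi en\eta\eps)+O(1/n)$~\cite{JS99}. Cauchy's estimate for $J'$ then gives $J(t)=O(t^{-1/2})$ for large real $t$.

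Apply the two-constants theorem between the real axis and the edges of a slightly wider sector. This gives decay by a power of $|n|$ throughout $\Sigma_\alpha$. Taking the geometric mean with~\eqref{eq:Jcrude}, we get
\[
|J(n)|\le C\lambda^{1/4}(1+|n|)^{-\delta}\qquad(n\in\Sigma_\alpha)
\]
for some $\delta=\delta(\alpha)\in(0,1)$.

\emph{Step 4: the mixture.} Write $J(n)$ as a Cauchy integral over $z\in\partial\Sigma_\alpha$. On the upper and lower edges, insert $1/(n-z)=\int e^{-u(n-z)}du$, taken along the rays $\arg u=\alpha'$ and $\arg u=-\alpha'$ respectively, where $\pi/2-\alpha<\alpha'<\pi/2$. For $n\ge0$, this expresses $J(n)$ as an integral of $e^{-un}$ over the two rays, against a density bounded by $C\lambda^{1/4}|u|^{\delta-1}e^{-c|u|}$. The angle $\alpha'$ can be made arbitrarily small.

Put $s=(e^{-u}-\eps)/\eta$. For $u>0$, the ratio $|1-s|/(1-|s|)$ is at most $1/(\eta-\eps)$. It is continuous in $(|u|,\arg u)\in[0,\infty]\times[-\alpha',\alpha']$ when $\alpha'$ is small. So we can arrange that $s\in\Omega_B$ on both rays. Thus $J(n)=\int_{\Omega_B}(\eps+\eta s)^nd\kappa(s)$, where $\kappa$ has total variation $O(\lambda^{1/4})$.

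Formula~\eqref{eq:theta} sends $(\eps+\eta s)^n$ to $e^{\lambda(1-s)}s^y$, and $W$ sends this back. By~\eqref{eq:binent} and Fubini's theorem, $W\theta=H$ and
\[
\phi(y)=\int e^{\lambda(1-s)}s^yd\kappa(s)-\int_0^1(e^{\lambda u/\eta}-1)(1-u/\eta)^y\nu(u)du .
\]
Both terms have norm $O(\lambda^{1/4})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

We first show how to recover an input from an output of the form just obtained.

\begin{lem}\label{lem:inv}
Let $1\le B<1/\tau$ and $\|f\|_B<\infty$. Then $q^ye^{-\theta_+(y)}f(y)=P_fW(y)$ for a sequence $P_f$ that is linear in $f$ and satisfies
\[
|P_f(n)|\le C\|f\|_BP_+(n),\qquad \lim_{n\to\infty}\frac{P_f(n)}{P_+(n)}=e^{\lambda(1-1/T)/\eta}\lim_{y\to\infty}f(y).
\]
\end{lem}
\begin{proof}
Let $\kappa$ represent $f$. By~\eqref{eq:pgf}, we can take
\begin{equation}\label{eq:Pf}
P_f(n)=e^{\lambda/\eta}\sum_{j=0}^n\frac{(-\lambda/\eta)^j}{j!}\widetilde P_f(n-j),\qquad \widetilde P_f(n)=\int\E[F_n(qS_+s)]\,d\kappa(s).
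\end{equation}
For $s\in\Omega_B$, equation~\eqref{eq:Fratio} gives
\begin{equation}\label{eq:Fbound}
\frac{|F_n(\rho s)|}{F_n(\rho)}\le\frac1{1-\tau B}\Big(\frac{|s|}{1-\tau B(1-|s|)}\Big)^n .
\end{equation}
The base of the power is less than $1$ unless $s=1$. Hence $\widetilde P_f/P_+$ is bounded and tends to $\kappa(\{1\})=\lim f$. Both claims now follow from~\eqref{eq:Pplus} and dominated convergence.
\end{proof}

Let $\eta>1/2$. By Lemma~\ref{lem:dark}, every input $X$ of finite mean satisfies
\begin{equation}\label{eq:identity}
I(X;Y_X)=\ln\sum_yq^ye^{-\theta(y)}-(\eta\E[X]+\lambda)\ln q-\KL(Y_X\|\Yq).
\end{equation}
This proves the upper bound. It also shows that equality holds if $\Yq$ is a channel output for the $q$ with $\E[\Yq]=\mu+\lambda$.

Now let $\eta>2/3$, and fix $B$ with $1/(\eta-\eps)<B<1/\eps$. Then $q<q_c$ and $\tau B<\eps B<1$ for every $q\in(0,1)$, so the constants below depend only on $\eta$. Take $f=e^{-\theta_--\phi}$. We have $\|e^{-\theta_-}\|_B\le1$ and $\|f-e^{-\theta_-}\|_B\le e^{\|\phi\|_B}-1$. For small $\lambda$, Lemmas~\ref{lem:pos} and~\ref{lem:dark} and the bound~\eqref{eq:Fbound} therefore give
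\[
P_+/40\le\widetilde P_f\le CP_+ .
\]
By~\eqref{eq:Pplus}, the terms with $j\ge1$ in the sum~\eqref{eq:Pf} have total modulus at most $C(e^{C\lambda/q}-1)P_+(n)$. So $P_f>0$ everywhere if $\lambda/q$ is small enough.

Finally, $\E[\Yq]\le Cq/(1-q)^2$ when $\|\phi\|_B\le1$, so the required $q$ is at least $c\min(1,\mu)$. Normalizing $P_f$ gives an optimal input with full support. \qed

\subsection{Exponentially small KL-gap}\label{sec:dense}

From now on $P$, $Q$, $q$, and $\Delta$ are those of Lemma~\ref{lem:kkt}. In this section and the next, we assume one of two cases and define a reference sequence $Q_0$ and an error term $\Delta_0$ accordingly.
\begin{itemize}
\item[(I)] $\eta>1/2$ and $q<q_c$. Put $Q_0(y)=e^{-b_0}q^ye^{-\theta(y)}$ and $\Delta_0=0$.
\item[(II)] $\lambda=0$ and $q>q_c$. Put $Q_0(y)=e^{-b_0-\Lambda}q^ye^{-\theta_+(y)}$ and $\Delta_0(n)=\int_\eta^1(1-u)^n\nu(u)du$, where $\Lambda=\int_\eta^1\nu$.
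\end{itemize}
In both cases, $h=\ln(Q/Q_0)$ has polynomial growth and
\begin{equation}\label{eq:Dh}
\Delta=Wh-\Delta_0 .
\end{equation}
Apply Lemma~\ref{lem:inv}, with $1/(\eta-\eps)<B<1/\tau$ in case (I) and $B=1$ in case (II). It gives a real sequence $P_0$ with $P_0W=Q_0$ and an index $n_0$ such that
\[
Q_0(y)\asymp q^y/\sqrt{y+1}\quad(y\ge0),\qquad P_0(n)\asymp T^n/\sqrt{n+1}\quad(n\ge n_0).
\]

For a sequence $f$, let $r(f)=\limsup|f(n)|^{1/n}$ and $\widehat f(z)=\sum_nf(n)z^{-n-1}$. For positive $r\ge r(f)$, let $\spec_r(f)$ be the set of singular points of $\widehat f$ on the circle $|z|=r$. This set is nonempty exactly when $r=r(f)$. We use two classical facts~\cite{Tit39}.
\begin{itemize}
\item \emph{Pringsheim:} if $f$ is eventually of one sign and $r=r(f)>0$, then $r\in\spec_r(f)$.
\item \emph{Hadamard:} $\spec_{rr'}(fg)\subseteq\spec_r(f)\cdot\spec_{r'}(g)$.
\end{itemize}

\begin{lem}\label{lem:dense}
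If $r(\Delta)<1$, then we are in case \emph{(I)}, $r(h)<1$, and $P(n)+P(n+1)>0$ for all large $n$.
\end{lem}
\begin{proof}
Put $\beta=r(\Delta)$, $v(y)=(Q(y)-Q_0(y))/q^y$, and $\sigma(n)=(P(n)-P_0(n))/T^n$. Summing the series for large $|s|$ gives
\begin{align}
\eta\,(\widehat\Delta+\widehat{\Delta_0})(\eps+\eta s)&=e^{\lambda(s-1)}\widehat h(s)+\text{an entire function},\label{eq:T1}\\
\sum_yv(y)s^{-y}&=e^{\lambda(1/(qs)-1)}\sum_n\sigma(n)\omega^{-n},\quad\text{where } s=s(\omega)=\frac{(1-\tau)\omega}{1-\tau\omega}.\label{eq:T2}
\end{align}
The function $\widehat{\Delta_0}$ is analytic off $[0,\eps]$.

\emph{Step 1: $h$ decays exponentially.} By~\eqref{eq:T1}, $1\notin\spec_1(h)$. Let $q_1=\max(q,r(Q))$. Since $P\ge0$, equation~\eqref{eq:pgf} shows that $\sum_nP(n)t^n$ converges for $|t|<\eps+\eta/q_1$. The same holds for $P_0$. The disc $|\eps+\eta z|<\eps+\eta/q_1$ contains every point of $\{|z|\le1/q_1\}$ except $1/q_1$, so $\spec_{q_1}(Q-Q_0)\subseteq\{q_1\}$. Similarly, $\spec_q(Q_0)\subseteq\{q\}$.

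Now observe that
\[
h\cdot(Q-Q_0)\ge\frac{(Q-Q_0)^2}{\max(Q,Q_0)}\ge0 .
\]
By Hadamard, $q_1$ is not a singular point for the left side. By Pringsheim, its growth rate is then less than $q_1$, and so $r(Q-Q_0)<q_1$. This forces $q_1=q$. Consequently $r(\sigma)\le1$, and $\rho:=r(v)=r(h)$ is less than $1$.

\emph{Step 2: locating the singular points.} As $\varphi$ runs from $0$ to $\pi$, the modulus $|s(e^{i\varphi})|$ decreases from $1$ to $s_0=(1-\tau)/(1+\tau)$. By~\eqref{eq:T2}, every $\omega\in\spec_1(\sigma)$ has $|s(\omega)|\le\rho$.

Suppose that $\beta>0$. Since $P\Delta=0$, the sequence $\Delta\sigma=-\Delta P_0/T^n$ is eventually nonpositive and has growth rate $\beta$. Pringsheim and Hadamard then give an angle $\varphi\in(0,\pi]$ with $e^{-i\varphi}\in\spec_1(\sigma)$ and $\beta e^{i\varphi}\in\spec_\beta(\Delta)$. Using~\eqref{eq:T1}, we conclude that
\begin{equation}\label{eq:angle}
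|s(e^{i\varphi})|\le\rho\qquad\text{and}\qquad|\beta e^{i\varphi}-\eps|\le\eta\rho .
\end{equation}

We claim that $\rho\le s_0$. Otherwise, choose $\varphi_c\in(0,\pi)$ so that $s_c=s(e^{i\varphi_c})$ has modulus $\rho$, and put $\zeta_c=\eps+\eta s_c$. Take $s_1\in\spec_\rho(v)$. Because $r(\sigma)\le1$, equation~\eqref{eq:T2} gives $|s_1|\le|1-\tau+\tau s_1|$, which means that $\re s_1\ge\re s_c$. The sequence $v-hQ_0/q^y$ has growth rate at most $\rho^2$, so Hadamard gives $s_1\in\spec_\rho(h)$. As $\eps+\eta s_1\notin[0,\eps]$, equation~\eqref{eq:T1} yields
\[
\beta\ge|\eps+\eta s_1|\ge|\zeta_c|>0 .
\]
Thus~\eqref{eq:angle} holds for some $\varphi\ge\varphi_c$. Next consider
\[
\zeta_ce^{-i\varphi_c}=\eps e^{-i\varphi_c}+\frac{\eta(1-\tau)}{1-\tau e^{i\varphi_c}} .
\]
Its real part exceeds $\eps\cos\varphi_c$, and its imaginary part is at most $\eps(q-1)\sin\varphi_c<0$. Since $\zeta_c$ lies in the upper half-plane, we get $|\zeta_c|>\eps\cos\varphi_c$ and $0<\arg\zeta_c<\varphi_c$. Hence
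\[
|\beta e^{i\varphi}-\eps|\ge|\beta e^{i\varphi_c}-\eps|\ge\big||\zeta_c|e^{i\varphi_c}-\eps\big|>|\zeta_c-\eps|=\eta\rho,
\]
contradicting~\eqref{eq:angle}. So $\rho\le s_0$, and $\spec_1(\sigma)\subseteq\{-1\}$.

In case (II), the number $\zeta_0=\eps-\eta s_0$ is positive. By~\eqref{eq:T1}, $\widehat\Delta+\widehat{\Delta_0}$ is analytic across $(0,\zeta_0)$, whereas $\widehat{\Delta_0}$ jumps there because $\nu>0$. Hence $\beta>0$. But then~\eqref{eq:angle} forces $\varphi=\pi$ and $\beta+\eps\le\eta s_0<\eps$, which is impossible. So we are in case (I).

\emph{Step 3: no two adjacent zeros.} Since $Q=O(Q_0)$, we have $\sum_nP(n)t^n=O(1/(1-Tt))$ as $t\uparrow1/T$. Hence $A(n)=(-1)^n\sigma(n)$ is $O(n)$. Its Fourier series is a distribution that is smooth away from frequency $0$.

Fix $\delta>0$. Multiplying the symbol of the difference operator by a narrow smooth cutoff around frequency $0$ gives a rapidly decreasing filter of $\ell^1$ norm at most $\delta$. The remaining part of the operator maps $A$ to a rapidly decreasing sequence. Therefore
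\begin{equation}\label{eq:bern}
|A(n+1)-A(n)|\le\delta\max_{n/2\le m\le2n}|A(m)|+O_\delta(n^{-2}).
\end{equation}
The inequalities $P(n)\ge0$ and $P(n+1)\ge0$ give $|A(n)|\le Cn^{-1/2}+|A(n+1)-A(n)|$. So $u(n)=\sqrt n\,|A(n)|$ satisfies $u(n)\le C_\delta+2\delta\max_{n/2\le m\le2n}u(m)$. Iterating with $\delta=1/10$ and using $u(n)=O(n^{3/2})$ shows that $u$ is bounded.

Since $\delta$ is arbitrary in~\eqref{eq:bern}, we get $\sigma(n)+\sigma(n+1)=o(n^{-1/2})$. For large $n$, this is incompatible with $P(n)=P(n+1)=0$.
\end{proof}

\subsection{Counting the zeros of the KL-gap}

We now show that if $r(\Delta)\ge1$, then $\Delta$ has only $O(\log N)$ zeros up to $N$. The reason is that $\Delta$ near $N$ is governed by the input near $\xi N$. The channel cannot create sign changes, so there is room for only boundedly many zeros between $\xi N$ and $N$.

Let $V(f,N)$ be the largest number of sign changes in $(f(n))_{0\le n\le N}$ when its zero entries may be given either sign. Put $Z(N)=V(\Delta,N)$. Then $Z(N)-Z(N')$ is at least the number of zeros of $\Delta$ in $(N',N]$. Since $\Delta\ge0$, the value $Z(N)$ is at most twice the number of zeros in $[0,N]$.

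A matrix is \emph{totally nonnegative} (TN) if all its minors are nonnegative. We use the following standard facts~\cite{Pin10}:
\begin{itemize}
\item Pascal's matrix and the Toeplitz matrix of $e^{\lambda z}$ are TN, and hence so is $W$.
\item All minors of $(e^{-t(i-j)^2})_{i,j}$ are positive for $t>0$.
\item The determinant of a square TN matrix is at most its last diagonal entry times the complementary minor.
\end{itemize}

\begin{lem}\label{lem:tn}
Let $K$ be TN with linearly independent rows $0,\dots,N$, and let $f=Kg$ converge absolutely. If $f(N)>\sum_{j>m}K(N,j)g(j)_+$, then $V(f,N)\le V(g,m)$.
\end{lem}
\begin{proof}
Perturb finitely many entries of $g$ slightly, so that $f$ has no zeros and still has $V(f,N)$ sign changes. This does not increase $V(g,m)$. Then multiply $K$ on the left by $(e^{-t(i-j)^2})$ with $t$ large. The hypothesis and the signs of $f$ are preserved.

Split the indices $j\le m$ into at most $V(g,m)+1$ intervals on which $g$ has constant weak sign. For each interval, form the column $\sum_j|g(j)|K(\cdot,j)$. Let $F$ be a maximal independent subfamily, with $d$ columns. By Cauchy--Binet, all $d\times d$ minors of $F$ are positive. With $G_\pm=\sum_{j>m}(\pm g(j))_+K(\cdot,j)$, the matrices $[F,G_\pm]$ are TN, and $f-G_++G_-$ lies in the span of $F$.

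Suppose that $V(f,N)\ge d$, and keep $d+1$ rows, ending with $N$, on which $f$ alternates. Let $F'$ consist of the first $d$ of these rows of $F$. Expanding along the last column gives
\[
f(N)\det F'\le\det[F,f]\le\det[F,G_+]\le G_+(N)\det F',
\]
which contradicts the hypothesis.
\end{proof}

The leading principal minors of $W$ are nonzero, so Lemma~\ref{lem:tn} applies to $W$ and to its transpose. It also applies to $[\Delta_0,W]$, where the rows are indexed by $n$. Indeed, for $u>\eta$, loss with efficiency $\eta$ factors as loss with efficiency $u$ followed by loss with efficiency $\eta/u$. Prepending the column $(1,0,0,\dots)$ to the second factor keeps it TN and prepends $(1-u)^n$ to the product. Integrating over $u$ shows that $[\Delta_0,W]$ is TN.

We need some freedom to perturb the reference. By Lemma~\ref{lem:inv}, there is $c_0>0$ with the following property. For real $\psi$ with $\|\psi\|_1\le c_0$, we can write $Q_0e^\psi=P^\psi W$ with $0<P^\psi(n)\le2P_0(n)$ for $n\ge n_0$. Put $\Delta^\psi=\Delta-W\psi$ and $M=n_0+1$.

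\begin{lem}\label{lem:count}
For every small $c>0$ there is $\delta>0$ such that, for all large $N$ and all such $\psi$, either of the following conditions implies $V(\Delta^\psi,N)\le Z((1+6c)\xi N)+M$.
\begin{itemize}
\item[(a)] $\Delta^\psi(N)\le-e^{-\delta N}$.
\item[(b)] $\psi=0$, $\Delta(N)\ge e^{-\delta N}$, and $\Delta(N')\le1$ for some $N'\in[(1+c)N,(1+3c)N]$.
\end{itemize}
In particular, under \emph{(b)}, $\Delta$ has at most $M$ zeros in $((1+6c)\xi N,N]$.
\end{lem}
\begin{proof}
Let $\varsigma$ be the sign of $\Delta^\psi(N)$, and put $m=(1+6c)\xi N$. Since $h$ has polynomial growth, the outputs whose distance from $\eta N$ is at least a fixed multiple of $N$ contribute exponentially little to $W|h-\psi|(N)$. Also $\Delta_0(N)=O(\eps^N)$. So, for small $\delta$, there is a largest $y^*\le(1+c/2)\eta N$ with $\varsigma(h-\psi)(y^*)\ge\frac12e^{-\delta N}$. Lemma~\ref{lem:tn} applies with cutoff $y^*$ and gives
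\begin{equation}\label{eq:V1}
V(\Delta^\psi,N)\le V(Q-Q_0e^\psi,y^*)+1 .
\end{equation}
Moreover, $\varsigma(Q-Q_0e^\psi)(y^*)$ is at least a constant times $e^{-\delta N}Q_0(y^*)$.

Let $Q'(y)=\sum_{n>m}W(y|n)\big(\varsigma(P-P^\psi)(n)\big)_+$. There is $y'\in[(1+\frac34c)\eta N,(1+4c)\eta N]$ with $Q'(y')=O(Q_0(y'))$. Under (a), any such $y'$ works, because $P\ge0$ and $P^\psi\le2P_0$; the finitely many negative entries of $P_0$ contribute only $o(Q_0(y'))$. Under (b), we have $Q'\le Q$, and $\Delta(N')\le1$ gives such a $y'$ with $h(y')\le2$.

For $n>m$ and $y\le y'$, equations~\eqref{eq:ratio}--\eqref{eq:w} (with $w_k=0$ if $\lambda=0$) give
\[
\frac{W(y+1|n)}{W(y|n)}\ge\frac{\eta(n-y)}{\eps(y+1)}\ge qe^{c_1},
\]
where $c_1>0$ depends on $c$. Since $y'-y^*\ge c\eta N/4$, it follows that $Q'(y^*)\le e^{-c_2N}Q_0(y^*)$, with $c_2>0$ independent of $\delta$. For $\delta<c_2$, Lemma~\ref{lem:tn} applied to the transpose of $W$ gives
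\begin{equation}\label{eq:V2}
V(Q-Q_0e^\psi,y^*)\le V(P-P^\psi,m).
\end{equation}
Finally, if $n\ge n_0$ and $\Delta(n)>0$, then $P(n)=0$, so $P^\psi(n)-P(n)>0$. Hence $V(P-P^\psi,m)\le Z(m)+n_0$. Combine this with~\eqref{eq:V1} and~\eqref{eq:V2}.
\end{proof}

Condition (b) produces gaps in the support. The next lemma shows that such gaps make the KL-gap large further out.

\begin{lem}\label{lem:hump}
Fix a small $c>0$. If $n$ is large and $P$ vanishes on $[(1-2c)n,(1+2c)n]$, then $\Delta(N)\ge c'n$ for some $N$ with $|\xi N-n|\le cn$. Here $c'>0$ does not depend on $n$.
\end{lem}
\begin{proof}
Write $Q=Q_-+Q_+$, separating the inputs below and above the gap. Let $y_0=\eta n/\xi$, which solves $\eta(n-y)=q\eps y$. Since $W$ is TN, its likelihood ratios are monotone. Evaluating~\eqref{eq:ratio}--\eqref{eq:w} at the two ends of the gap gives, for $|y-y_0|\le cy_0$,
\[
Q_+(y+1)\ge qe^{c_1}Q_+(y),\qquad Q_-(y+1)\le qe^{-c_1}Q_-(y).
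\]
Since $Wh\ge0$, there is $y_1=(1+o(1))y_0$ with $h(y_1)\ge-1$. One of $Q_\pm(y_1)$ is at least $Q(y_1)/2$. So $h$ is at least a constant times $n$ throughout $[(1+c/2)y_0,(1+c)y_0]$ or throughout its mirror image about $y_0$. Choose $N$ with $\eta N$ near the middle of that interval, and use~\eqref{eq:Dh}.
\end{proof}

\begin{lem}\label{lem:sparse}
If $r(\Delta)\ge1$, then $Z(N)=O(\log N)$.
\end{lem}
\begin{proof}
\emph{Step 1: $\liminf Z(N)/N=0$.} Fix a small $c$, and take a large $N$ with $\Delta(N)\ge e^{-\delta N}$. If condition (b) fails, then $\Delta>1$ on $[(1+c)N,(1+3c)N]$, and we replace $N$ by $\lceil(1+c)N\rceil$. This process stops, because $\Delta$ has infinitely many zeros. So (b) holds for arbitrarily large $N$.

Choose $N_j\to\infty$ satisfying (b) with $c\to0$. After passing to a subsequence, the sets $\{n/N_j:\Delta(n)=0\}$ converge in the sense of Kuratowski to a closed set $\mathcal K$. By Lemma~\ref{lem:count}, $\mathcal K\cap(\xi,1)$ is finite. Let $t^*\ge1$ be the supremum of the $t$ for which $\mathcal K\cap(\xi,t)$ has measure zero.

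Suppose that $t^*<\infty$, and pick $t\in\mathcal K\cap(t^*,t^*/\xi)$. For small $c$, we can pick $t'\in(t/(1+3c),t/(1+c))$ with $\xi t'\notin\mathcal K$. Lemma~\ref{lem:hump} gives integers $N=(t'+o(1))N_j$ with $\Delta(N)>1$. There are also zeros $N'=(t+o(1))N_j$, so (b) holds. Hence $\mathcal K\cap((1+6c)\xi t',t')$ is finite. For small $c$ this interval contains $t^*$, a contradiction.

So $t^*=\infty$. For each fixed $R$, the interval $[N_j,RN_j]$ then contains $o(N_j)$ zeros, and $Z(RN_j)\le(2+o(1))N_j$. This proves Step 1.

\emph{Step 2: a recursion.} Fix a small $c$ with $\xi'=(1+6c)\xi<1$, and take $\delta$ from Lemma~\ref{lem:count}. We claim that there is $\delta'>0$ such that, for large $N$,
\begin{equation}\label{eq:rec}
Z(N)\le\delta'N\quad\Longrightarrow\quad Z(N)\le Z(\xi'N)+M+1 .
\end{equation}
Assign signs to the zeros of $\Delta$ in $[0,N]$ so as to obtain $d=Z(N)$ sign changes, located at half-integers $m_1,\dots,m_d$. Let $N^*$ be the last index with a negative sign. If $N^*\le\xi'N$, then~\eqref{eq:rec} is immediate, so assume that $N^*>\xi'N$. Define
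\[
p(n)=\pm c_0e^{-\lambda}2^{-d}\prod_{i=1}^d\big(e^{-n/N}-e^{-m_i/N}\big),
\]
with the overall sign chosen to match the assignment.

The function $p$ is a combination of the sequences $e^{-jn/N}$ with $j\le d$, and the moduli of its coefficients sum to at most $c_0e^{-\lambda}$. For small $\delta'$, each base $e^{-j/N}$ equals $\eps+\eta s$ with $s\in[0,1]$. So $p=-W\psi$ with $\|\psi\|_1\le c_0$. The sequence $\Delta^\psi=\Delta+p$ has exactly the assigned signs on $[0,N]$.

The $i$-th closest half-integer to $N^*$ is at distance at least $i/4$. Hence, for small $\delta'$ and large $N$,
\[
-\Delta^\psi(N^*)\ge c_0e^{-\lambda}\frac{d!}{(8eN)^d}\ge e^{-\delta N^*}.
\]
Lemma~\ref{lem:count}(a) at $N^*$ gives $d-1\le Z(\xi'N)+M$, which proves~\eqref{eq:rec}.

By Step 1, there are arbitrarily large $N_0$ with $Z(N_0)\le\delta'N_0/2$. Since $Z(N+1)\le Z(N)+1$, induction with~\eqref{eq:rec} gives
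\[
Z(N)\le Z(N_0)+(M+1)\big\lceil\log_{1/\xi'}(N/N_0)\big\rceil\qquad\text{for all }N\ge N_0.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:dich} and~\ref{thm:phases}}\label{sec:end}

The support of $P$ consists of zeros of $\Delta$, and by Lemma~\ref{lem:kkt} it has $\Omega(\log N)$ points up to $N$. Lemmas~\ref{lem:dense} and~\ref{lem:sparse} therefore show that $P$ is dense or sparse in case (I), and always sparse in case (II). If $\eta\ge2/3$, then $q_c\ge1$, so case (I) applies for all $\lambda$ and $\mu$.

Let $\lambda=0$. If $\mu\le\mu_c$, then Lemma~\ref{lem:pos} and~\eqref{eq:identity} give an optimal input with full support whose output is one of the zero-gap distributions. Conversely, suppose that the $q$ of Lemma~\ref{lem:kkt} is at most $q_c$. By~\eqref{eq:identity}, the normalized input of Lemma~\ref{lem:pos} maximizes $I(X;Y_X)+\eta\E[X]\ln q$. It therefore equals $P$, and $\mu=\E[\Yq]\le\mu_c$. So $\mu>\mu_c$ implies case (II). This proves Theorem~\ref{thm:dich} and Theorem~\ref{thm:phases}(i).

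For Theorem~\ref{thm:phases}(ii), fix $\eta>1/2$ and $\lambda>0$, and let $\mu\to0$. Constants now depend only on $\eta$ and $\lambda$. We have $P(0)\to1$ and $Q\ge P(0)\Poi_\lambda$, so $\Delta(0)=0$ gives $b_0=\lambda\ln q+o(1)$. Stirling's formula gives
\begin{equation}\label{eq:stirling}
\KL(Y_n\|\Poi_\lambda)=\eta n\ln\frac{\eta n}{e\lambda}+O(\ln n).
\end{equation}
By $\Delta\ge0$ and lower semicontinuity, $\liminf\eta n\ln(1/q)\ge\KL(Y_n\|\Poi_\lambda)$ for each $n$. Hence $q\to0$, and case (I) applies. It suffices to find infinitely many long gaps in the support.

Put $\ell=\lambda/q$. Call consecutive support points $a<b$ a \emph{wide pair} if $\eta b\ge a+2\ell+b^{3/4}$. By~\eqref{eq:stirling} and $Q\ge P(0)\Poi_\lambda$, we have $\Delta(n)>0$ for $\ell/10\le n\le2.5\ell/\eta$. So a wide pair exists. We show that each wide pair $(a,b)$ is followed by another.

Let $g(y)=\ln(Q(y)/q^y)$, and define $g_-$ and $g_+$ in the same way from the inputs $n\le a$ and $n\ge b$. We have $1/q=O(b)$ and $|g(y)|\le C(1+y)\ln((2+y)/q)$. For $n\asymp b$, it follows that $\Delta(n)=Wg(n)+O(\ln b)$, and that outputs farther than $b^{0.6}$ from $\eta n$ contribute $o(1)$.

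For $y\ge n$ we have $W(y+1|n)\le\lambda W(y|n)/(y+1-n)$. So $g_-$ decreases by at least $\ln2$ per step beyond $\eta b-b^{3/4}$. Since $\Delta(b)=0$, we have $g_-\le C\ln b$ at some point within $b^{0.6}$ of $\eta b$. Since $\Delta(b+\lceil b^{2/3}\rceil)\ge0$, there is $y_1=\eta b+(\eta+o(1))b^{2/3}$ with $g(y_1)\ge-C\ln b$. At this point $g_-\le-cb^{2/3}$, so $g_+(y_1)\ge-C\ln b$.

By monotonicity of likelihood ratios, for $y\ge y_1$ we have
\[
g_+(y)-g_+(y_1)\ge\Gamma(y):=\ln\frac{W(y|b)q^{-y}}{W(y_1|b)q^{-y_1}} .
\]
The function $\Gamma$ is concave, because $W(\cdot|b)$ is log-concave. Let $j=\lceil3\ell+b^{0.9}\rceil$ and $y_2=b+j\le3b$. From $W(y_2|b)\ge\eta^b\Poi_\lambda(j)$ and $j\ln(j/\ell)=O(b)$, we get
\[
\Gamma(y_2)\ge(b-y_1)\ln(1/q)-O(b)\ge b
\]
once $q$ is small. Hence $g(y)\ge(y-y_1)/3-C\ln b$ on $[y_1,y_2]$. It follows that $\Delta(n)>0$ for
\[
b+2b^{2/3}\le n\le(y_2-b^{2/3})/\eta .
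\]
The two support points that enclose this interval form another wide pair. So $P$ is not dense, and it must be sparse. \qed

\section{Comparison with the digamma bounds}\label{sec:comp}

The distributions used here are close relatives of those in~\cite{CR20}. Substituting $u=\eta t$ in the definition of $\theta_+$ and letting $\eta\to0$ turns $q^ye^{-\theta_+(y)}$, up to normalization, into the digamma distribution with its mass at zero multiplied by $1/e$. That factor is also the limit, as $\lambda\to\infty$, of the factor chosen in~\cite{CR20}. For $\eta>1/2$, the discarded part $\theta_-$ is bounded and can be kept. Lemma~\ref{lem:dark} then removes the whole KL-gap for every dark current, whereas the modification in~\cite{CR20} removes it at one input.

The bounds in~\cite{CR19a,CR20} come from candidates whose KL-gap decays exponentially. Under the hypotheses of Theorem~\ref{thm:dich}, the optimal output of the photon-counting channel has this property exactly in the dense phase. In the sparse phase, Lemma~\ref{lem:hump} shows that its KL-gap grows linearly along a subsequence. We do not know the exact phase boundary for $\lambda>0$, nor whether a dense optimal input can omit infinitely many photon numbers.

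\begin{thebibliography}{99}
\bibitem{BPCR26} C. Bouette, S. Pearson, R. Con, and J. Ribeiro, ``Capacity of additive-noise sticky channels,'' arXiv:2608.01433, 2026.
\bibitem{CHC14} J. Cao, S. Hranilovic, and J. Chen, ``Capacity-achieving distributions for the discrete-time Poisson channel, Part I,'' \emph{IEEE Trans. Commun.}, vol. 62, 2014.
\bibitem{Che19} M. Cheraghchi, ``Capacity upper bounds for deletion-type channels,'' \emph{J. ACM}, vol. 66, 2019.
\bibitem{CR19a} M. Cheraghchi and J. Ribeiro, ``Improved upper bounds and structural results on the capacity of the discrete-time Poisson channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{CR19b} M. Cheraghchi and J. Ribeiro, ``Sharp analytical capacity upper bounds for sticky and related channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{CR20} M. Cheraghchi and J. Ribeiro, ``Non-asymptotic capacity upper bounds for the discrete-time Poisson channel with positive dark current,'' arXiv:2010.14858, 2020.
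\bibitem{DBS21} A. Dytso, L. Barletta, and S. Shamai, ``Properties of the support of the capacity-achieving distribution of the amplitude-constrained Poisson noise channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{JS99} P. Jacquet and W. Szpankowski, ``Entropy computations via analytic depoissonization,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{Kov26} M. Kova\v{c}evi\'c, ``Exact capacity results for sticky channels,'' arXiv:2607.28281, 2026.
\bibitem{LJ21} K. \L{}ukanowski and M. Jarzyna, ``Capacity of a lossy photon channel with direct detection,'' \emph{IEEE Trans. Commun.}, vol. 69, 2021.
\bibitem{Mar07} A. Martinez, ``Spectral efficiency of optical direct detection,'' \emph{J. Opt. Soc. Am. B}, vol. 24, 2007.
\bibitem{Mur53} S. Muroga, ``On the capacity of a discrete channel I,'' \emph{J. Phys. Soc. Japan}, vol. 8, 1953.
\bibitem{Pin10} A. Pinkus, \emph{Totally Positive Matrices}. Cambridge University Press, 2010.
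\bibitem{Sha90} S. Shamai, ``Capacity of a pulse amplitude modulated direct detection photon channel,'' \emph{IEE Proc. I}, vol. 137, 1990.
\bibitem{Tit39} E. C. Titchmarsh, \emph{The Theory of Functions}, 2nd ed. Oxford University Press, 1939.
\bibitem{Peak26} ``Capacity, optimal inputs, and support transitions for the peak-constrained discrete-time Poisson channel,'' arXiv:2612.15358, 2026.
\end{thebibliography}

\end{document}
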